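\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,boxed,lined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sh}{\Sigma^{1/2}}
\DeclareMathOperator{\tr}{tr}
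\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\pen}{pen}

\title{Statistical Inverse Problems and Base Learners:\\ A Characterization of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ML-SGD algorithm of Fonseca and Saporito solves a linear Statistical Inverse Problem by fitting a base learner, such as a regression tree, to each stochastic gradient. The fit is biased, and the existing guarantee does not cover it. For the squared loss, we determine the problems on which the method works with every base learner: in rank at least three, they are exactly those whose design is Gaussian up to a random rescaling, in a sense we make precise. On these problems no accuracy or weak learning condition is needed. We prove a dimension-free excess risk bound of order $n^{-2/5}$ under a source condition, and show that the exponent is optimal. On every other problem, some least-squares base learner is inconsistent for all step sizes. The results also cover greedy gradient compression and stochastic steepest descent in arbitrary norms. Regression trees display both behaviors. In Functional Linear Regression with smooth stationary Gaussian covariates, two leaves suffice for the rate $n^{-1/2}$. In periodic deconvolution with a positive definite kernel, the algorithm diverges for every number of leaves.
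\end{abstract}

\section{Introduction}

In a linear Statistical Inverse Problem (SIP), one observes
$$y=A[f](\bfx)+\mbox{noise}$$
at random inputs $\bfx$. The operator $A$ is known and the function $f$ is to be estimated. Deconvolution and Functional Linear Regression (FLR) are standard examples.

Fonseca and Saporito \cite{FS} proposed two one-pass methods for such problems. The first, SGD-SIP, is Stochastic Gradient Descent (SGD) in function space, for which they give an excess risk bound of order $n^{-1/2}$. The second, ML-SGD, fits a base learner to each stochastic gradient and moves along the fit, as in boosting \cite{Friedman}. This lets ordinary regression software represent the estimator, and it performs well in their experiments with trees and splines. Their bound extends to ML-SGD when the fit is unbiased. A tree, however, chooses its splits by looking at the noisy gradient, so it is biased, and the bias does not shrink with the step size. Here we determine when the method is nevertheless valid.

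The remainder of this section states our contributions and reviews earlier work. Section \ref{sec:formulation} defines the problem and the algorithm, and Section \ref{sec:examples} gives examples. Section \ref{sec:results} contains the general results, and Section \ref{sec:trees} treats regression trees. Lemmas are proved where they are stated, and theorems in the appendices.

\subsection{Contribution}

Write $A[f](\bfx)=\ip{\Phi(\bfx)}{f}$, and call the random vector $\Phi(\bfX)$ the design. We say that the design is \emph{projectively Gaussian} if even functions that are homogeneous of degree two cannot distinguish it, in expectation, from a centered Gaussian vector.

Our main result, Theorem \ref{thm:main}, is that in rank at least three \emph{ML-SGD is consistent for every base learner if and only if the design is projectively Gaussian}. The positive half holds in infinite dimensions and for arbitrarily crude learners. The reason is that, under such a design, every base learner acts on average as a symmetric nonnegative preconditioner. The negative half shows that no other design has this property.

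We then quantify the cost of the fit. Under a source condition, the excess risk is $O(n^{-2/5})$, with numerical constants that are the same for all learners and dimensions (Theorem \ref{thm:upper}). No schedule of step sizes improves the exponent (Theorem \ref{thm:lower}). Thus the $n^{-1/2}$ bound for SGD-SIP does not carry over to general base learners, even for Gaussian designs.

Finally, the two motivating examples of \cite{FS} fall on opposite sides when the learner is a tree. For smooth stationary Gaussian FLR we recover the rate $n^{-1/2}$ for every square-integrable parameter (Theorem \ref{thm:flr}). For periodic deconvolution we prove divergence, however accurately the tree fits each gradient (Theorem \ref{thm:deconv}).

\subsection{Literature Review}

General guarantees for biased gradients usually require an accurate approximation, a modified algorithm or symmetric gradient noise. Csillag et al.\ \cite{Csillag} prove convergence of functional gradient descent when the representation is refined until the relative error on the full gradient is small. They point out that earlier functional methods, including \cite{FS}, carry an approximation error that is often left out of the analysis. In gradient compression, sign and top-$k$ updates are known to fail on particular examples \cite{Karimireddy,Beznosikov}. Convergence is restored by error feedback for contractive compressors \cite{Stich,Karimireddy}, and it holds for sign updates under symmetric unimodal noise \cite{Bernstein}. These results do not apply here. ML-SGD keeps no memory of its errors, trees of a fixed size are not contractive on $L^2$, and least-squares stochastic gradients are not symmetric about their mean.

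The closest results concern the sign function. In adaptive filtering, the signed regressor algorithm converges for Gaussian inputs \cite{Eweda} and is unstable for some other inputs \cite{Sethares88}. Sethares \cite{Sethares92} constructs destabilizing inputs for a large class of nonlinearities. Xiao et al.\ \cite{Xiao} derive the high-dimensional risk of signSGD for well-conditioned Gaussian data and identify a diagonal preconditioner. We treat all base learners at once in the ill-posed setting, and we construct a destabilizing learner for \emph{each} design that is not projectively Gaussian. To our knowledge, the characterization, the exponent $2/5$ and the results for trees are new.

Several ingredients are known. The projection onto an arbitrary set is a subgradient of a convex function \cite{Asplund}. Hansen and Sokol \cite{HansenSokol} combine this fact with Gaussian integration by parts to study degrees of freedom, and a similar smoothing appears in \cite{Berthet}. Lemma \ref{lem:T} builds on this idea. Lemma \ref{lem:rigid} is a projective relative of the characterization of elliptical laws by linearity of regression \cite{Hardin,Eaton}. Our bias--variance decomposition is the usual one for least-squares SGD \cite{DieuleveutBach}. Instability through eigenvalues of the wrong sign is familiar from unmatched backprojectors in tomography \cite{Dong} and from boosting with kernel smoothers that are not positive definite \cite{Cornillon}.

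\section{Problem Formulation}\label{sec:formulation}

Let $\bH$ be a separable real Hilbert space. We write $(a\otimes b)f=\ip bf a$, and $\preceq$ for the order of self-adjoint operators. We observe independent copies $(\bfX_i,Y_i)$ of a pair satisfying
$$Y=A[f^\circ](\bfX)+\epsilon,\qquad A[f](\bfx)=\ip{\Phi(\bfx)}{f},$$
where $f^\circ\in\bH$ is unknown and $\Phi(\bfx)\in\bH$ is the kernel of \cite{FS}. We abbreviate $\Phi=\Phi(\bfX)$ and $\Phi_i=\Phi(\bfX_i)$, and set $\Sigma=\bE[\Phi\otimes\Phi]=A^*A$. The risk is $\cR_A(f)=\frac12\bE[(Y-A[f](\bfX))^2]$. For conditionally centered noise, the excess risk is
$$\cE(f)=\cR_A(f)-\cR_A(f^\circ)=\tfrac12\|\Sh(f-f^\circ)\|^2.$$

\begin{definition}\label{def:learner}
Let $\cD=-\cD$ be a nonempty subset of the unit ball of $\bH$. Suppose that $\|u\|_\cD=\sup_{h\in\cD}\ip uh$ is attained at a point $h(u)\in\cD$, where $h(\cdot)$ is Borel and $h(cu)=\sign(c)h(u)$ for $c\neq0$, $u\ne0$. The \emph{base learner} with dictionary $\cD$ is the map
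$$P(u)=\ip{u}{h(u)}\,h(u).$$
\end{definition}

This includes the least-squares fits of \cite{FS} over any class $\cH$ that is closed under scalar multiplication. More generally, let $\pen\geq0$ be a penalty with $\pen(ch)=c^2\pen(h)$, and put $\cD=\{h\in\cH:\|h\|^2+\pen(h)=1\}$. For $h\in\cD$,
$$\|u-ch\|^2+\pen(ch)=\|u\|^2-2c\ip uh+c^2.$$
Hence $P(u)$ minimizes $\|u-g\|^2+\pen(g)$ over $g\in\cH$. The condition on $h(cu)$ only asks that ties be broken consistently along lines.

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{sample $\{\bfX_i,Y_i\}_{i=1}^n$, base learner $P$, step sizes $\alpha_i\geq0$}
\Output{$\hat f_n$}
\caption{ML-SGD \cite{FS}}
$\hat g_0=0$\;
\For{$1\leq i\leq n$}{
$u_i=(A[\hat g_{i-1}](\bfX_i)-Y_i)\,\Phi_i$\;
$\hat g_i=\hat g_{i-1}-\alpha_iP(u_i)$\;}
Set $\hat f_n=\frac1n\sum_{i=1}^n\hat g_i$\;
\end{algorithm}

Step sizes are deterministic and may depend on $n$. An initial guess $f_0$ amounts to replacing $f^\circ$ by $f^\circ-f_0$. If the operator and the fit are computed on a common grid, we take $\bH$ to be the space of functions on that grid. SGD-SIP is the case in which $\cD$ is the unit sphere and $P$ is the identity.

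\section{Examples: motivation}\label{sec:examples}

\textbf{Functional Linear Regression}. Here $\bH=L^2([0,1])$ and $A[f](\bfx)=\int\bfx(s)f(s)ds$, so the design is the covariate process itself. In the simulations of \cite{FS} it is a Brownian motion.

\textbf{Deconvolution}. Here $A[f](x)=\int\kappa(x-w)f(w)dw$, and the design $\kappa(X-\cdot)$ is a random translate of a fixed kernel.

\textbf{Base learners}. Regression trees with $k$ leaves in one variable form the class $\cH_k$ of step functions with at most $k$ pieces. A best fit exists, because $\sum_I(\int_Iu)^2/|I|$ is continuous in the endpoints of the pieces $I$. For $k\geq2$ the span of $\cH_k$ is dense in $L^2$. Smoothing splines correspond to $\pen(h)=\gamma\int(h'')^2$.

\textbf{Compression and steepest descent}. In finite dimensions, sparse vectors, low-rank matrices and multiples of sign vectors give top-$k$, low-rank and scaled sign compression. If $\cD$ is the unit ball of another norm, scaled to lie in the Euclidean ball, ML-SGD is unnormalized stochastic steepest descent in that norm.

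\section{Theoretical Results}\label{sec:results}

The following conditions are in force throughout.

\begin{assumption}\label{ass}
There are constants $\sigma$ and $R>0$ such that:
\begin{enumerate}
\item $\bE[\epsilon\mid\bfX]=0$ and $\bE[\epsilon^2\mid\bfX]\leq\sigma^2$;
\item $\bE\|\Phi\|^2\leq R^2$ and $\bE[\|\Phi\|^2\ip\Phi f^2]\leq R^2\ip{f}{\Sigma f}$ for all $f\in\bH$.
\end{enumerate}
\end{assumption}

The second condition holds for a bounded kernel, $\|\Phi\|\leq R$, which is the case considered in \cite{FS}. It also holds for centered Gaussian designs, with $R^2=3\tr\Sigma$. The operator $\Sigma$ is trace class and need not be injective. Nothing is assumed about how well $P(u)$ approximates $u$.

\subsection{Preliminaries}

A base learner satisfies $\|P(u)\|\leq\|u\|$ and $P(cu)=cP(u)$ for all real $c$. The second property makes the error recursion linear. Define
$$Z=P(\Phi),\qquad M=\bE[Z\otimes\Phi],\qquad \Delta_i=\hat g_i-f^\circ.$$

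\begin{lemma}\label{lem:rec}
We have $\Delta_i=(I-\alpha_iM)\Delta_{i-1}+\alpha_id_i$, where the $d_i$ are square-integrable martingale differences. For every bounded operator $L$,
\begin{equation}\label{eq:noise}
\bE\|Ld_i\|^2\leq R^2\|L\|^2\,\bE\|\Sh\Delta_{i-1}\|^2+\sigma^2\,\bE\|LZ\|^2.
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity, $P(u_i)=(\ip{\Phi_i}{\Delta_{i-1}}-\epsilon_i)P(\Phi_i)$. Its conditional mean given the past is $M\Delta_{i-1}$, so we take $d_i=M\Delta_{i-1}-P(u_i)$. A variance is at most the corresponding second moment, and the cross term in $\epsilon_i$ has mean zero. Therefore
$$\bE\|Ld_i\|^2\leq\bE\big[(\ip{\Phi_i}{\Delta_{i-1}}^2+\epsilon_i^2)\|LP(\Phi_i)\|^2\big].$$
Assumption \ref{ass} gives \eqref{eq:noise}, and square integrability follows by induction.
\end{proof}

For SGD-SIP, $M=\Sigma$. In general $M$ is not symmetric and may have negative eigenvalues. The next notion decides whether this can happen.

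\begin{definition}\label{def:pg}
A \emph{test function} is a Borel map $F:\bH\to\bR$ that is bounded on the unit sphere and satisfies $F(cu)=c^2F(u)$ for all real $c$. Let $G\sim N(0,\Sigma)$. The design is \emph{projectively Gaussian} if $\bE F(\Phi)=\bE F(G)$ for every test function $F$.
\end{definition}

Equivalently, the line through $\Phi$, weighted by $\|\Phi\|^2$, has the same distribution as for $G$. Examples are centered Gaussian processes and their products with an independent scalar.

\subsection{The Mean of a Fitted Gradient}

The convex function $\psi(u)=\frac12\|u\|_\cD^2$ satisfies $\psi(u+v)\geq\frac12\ip{u+v}{h(u)}^2$. Expanding the square gives
\begin{equation}\label{eq:subgrad}
\psi(u+v)-\psi(u)-\ip{P(u)}{v}\geq\tfrac12\ip{h(u)}{v}^2.
\end{equation}
In particular, $P(u)$ is a subgradient of $\psi$ at $u$. Put $q=\Sh h(G)$.

\begin{lemma}\label{lem:T}
If the design is projectively Gaussian, there is a self-adjoint operator $T$ with $\Sh M=T\Sh$ and the following properties.
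\begin{enumerate}
\item For $\theta\in\bH$ and $v=\Sh\theta$,
$$\ip{\theta}{T\theta}=\lim_{t\to0}\frac{2}{t^2}\,\bE\big[\psi(G+tv)-\psi(G)-t\ip{P(G)}{v}\big].$$
\item $T\succeq Q:=\bE[q\otimes q]\succeq0$, and $\tr T\leq R^2$.
\item $\ker T=(\Sh\cD)^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be an isonormal Gaussian process on $\bH$, and realize $G$ by $\ip Gf=\xi(\Sh f)$. Define the bounded operator
$$T\theta=\bE[\xi(\theta)\,\Sh P(G)].$$
Since $u\mapsto\ip uf\ip{P(u)}{g}$ is a test function, $M=\bE[P(G)\otimes G]$. This gives $T\Sh=\Sh M$.

The Cameron--Martin formula \cite[Section 2.4]{Bogachev} states that the law of $G+\Sh\theta$ is the law of $G$ under the weight $L_\theta=\exp(\xi(\theta)-\|\theta\|^2/2)$. Hence the convex function
$$\Gamma(\theta)=\bE\,\psi(G+\Sh\theta)=\bE[\psi(G)L_\theta]$$
is smooth on every finite-dimensional subspace. By the subgradient inequality, its derivative at $\theta$ in the direction $\eta$ is
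\begin{equation}\label{eq:DGamma}
D\Gamma(\theta)(\eta)=\bE\ip{P(G+\Sh\theta)}{\Sh\eta}=\bE\big[\ip{P(G)}{\Sh\eta}L_\theta\big].
\end{equation}
Differentiating once more gives $D^2\Gamma(0)(\theta,\eta)=\ip{T\theta}{\eta}$. Thus $T$ is self-adjoint, and property 1 is Taylor's formula.

Property 1 and \eqref{eq:subgrad} imply $T\succeq Q$. Summing over an eigenbasis of $\Sigma$, we find $\tr T=\bE\ip{G}{P(G)}\leq\bE\|G\|^2\leq R^2$.

If $\theta\perp\Sh\cD$, then $\ip\theta{T\theta}=0$ by the definition of $T$, so $T\theta=0$. Conversely, let $T\theta=0$ and $v=\Sh\theta$. Since $Q\preceq T$, we have $\ip{h(G)}{v}=0$ almost surely. By \eqref{eq:DGamma}, $\Gamma(t\theta)$ does not depend on $t$. Jensen's inequality then gives $t^2\psi(v)\leq\Gamma(t\theta)=\Gamma(0)$ for all $t$. Hence $\psi(v)=0$, that is, $v\perp\cD$.
\end{proof}

So the mean of $\Sh\Delta_i$ follows gradient descent on a convex quadratic. Moreover, by property 3, no direction available to the dictionary is lost. The noise is measured by
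$$S=\Sh\,\bE[Z\otimes Z]\,\Sh,\qquad\cN(\lambda)=\tr\big(S(T+\lambda)^{-1}\big),\quad\lambda>0.$$

\begin{lemma}\label{lem:N}
If the design is projectively Gaussian, then $\cN(\lambda)\leq4R^3\lambda^{-1/2}$ for every base learner.
\end{lemma}

\begin{proof}
The matrix entries of $\bE[Z\otimes Z]$ are expectations of test functions, so $S=\bE[\|G\|_\cD^2\,q\otimes q]$. For $t>0$ define
$$p_t=\bP(\|G\|_\cD^2>t),\qquad W_t=\bE\big[1_{\{\|G\|_\cD^2>t\}}\,h(G)\otimes h(G)\big],\qquad Q_t=\Sh W_t\Sh.$$
Then $S=\int_0^\infty Q_t\,dt$, $\tr W_t\leq p_t$ and $Q_t\preceq Q\preceq T$. Inversion reverses the operator order, and $x/(x+\lambda)\leq\frac12\sqrt{x/\lambda}$. Therefore
$$\tr\big(Q_t(T+\lambda)^{-1}\big)\leq\tr\big(Q_t(Q_t+\lambda)^{-1}\big)\leq\frac{\tr Q_t^{1/2}}{2\sqrt\lambda}\leq\frac{R\sqrt{p_t}}{2\sqrt\lambda}.$$
For the last step, note that $\tr Q_t^{1/2}$ is the trace norm of $W_t^{1/2}\Sh$, which is at most the product of the two Hilbert--Schmidt norms.

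Minkowski's inequality in an eigenbasis of $\Sigma$ gives $\bE\|G\|^6\leq15R^6$. Thus $p_t\leq\min(1,15R^6t^{-3})$, and $\int_0^\infty\sqrt{p_t}\,dt\leq3\cdot15^{1/3}R^2\leq8R^2$.
\end{proof}

\subsection{Unstable Base Learners}

We turn to the converse. The two lemmas below use only $\bE\|\Phi\|^2<\infty$. A \emph{frame} is a triple $\eta_j=\ip{\Phi}{v_j}$, $j=1,2,3$, that is orthonormal in $L^2(\bP)$. Consider the condition
\begin{equation}\label{eq:orth}
\bE[b(\eta_1,\eta_2)\,\eta_3]=0,
\end{equation}
required for every frame and every continuous $b:\bR^2\to\bR$ with $b(cx)=cb(x)$ for all real $c$. If it fails, a slightly bent plane is an unstable hypothesis class.

\begin{lemma}\label{lem:bent}
If \eqref{eq:orth} fails, there is a closed class $\cH$, invariant under scalar multiplication and spanning a three-dimensional space, whose least-squares learner satisfies $Mf=-\mu f$ for some $\mu>0$ and some $f\in\spn\cH$ with $\Sigma f\neq0$.
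\end{lemma}

\begin{proof}
Fix a frame and a function $b$ that violate \eqref{eq:orth}. Let $V=\spn(v_1,v_2)$ and $U=\spn(v_1,v_2,v_3)$, and let $w\in U$ be a unit vector orthogonal to $V$. Write the projection of $\Phi$ onto $U$ as $x+yw$, with $x\in V$. Then $x$ is an invertible linear image of $(\eta_1,\eta_2)$, and $(x,y)$ is one of $(\eta_1,\eta_2,\eta_3)$. We may therefore regard $b$ as a function on $V$, with $|b(z)|\leq C\|z\|$. For $\delta\neq0$ set
$$\cH_\delta=\{z+\delta b(z)w:z\in V\}.$$
The unit vectors of $\cH_\delta$ form a compact set, so a measurable selection as in Definition \ref{def:learner} exists.

Let $z_\delta+\delta b(z_\delta)w$ be the fit to $\Phi$. It is at least as good as the choice $z=x$, so
$$\|x-z_\delta\|^2\leq(y-\delta b(x))^2-(y-\delta b(z_\delta))^2\leq(4C|\delta|+C^2\delta^2)\|\Phi\|^2,$$
where we used $\|z_\delta\|\leq\|\Phi\|$. Thus $z_\delta\to x$ as $\delta\to0$. The corresponding operator $M_\delta$ maps $U$ into $U$. In orthonormal coordinates on $V\oplus\bR w$, dominated convergence gives
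$$\frac{\det(M_\delta|_U)}{\delta}=\det\bE\left[\binom{z_\delta}{b(z_\delta)}\binom{x}{y}^{\!\top}\right]\longrightarrow\det\bE\left[\binom{x}{b(x)}\binom{x}{y}^{\!\top}\right].$$
After the two linear changes of variables, the limit is a nonzero multiple of
$$\det\begin{pmatrix}1&0&0\\0&1&0\\ \bE[b\eta_1]&\bE[b\eta_2]&\bE[b\eta_3]\end{pmatrix}=\bE[b\eta_3]\neq0.$$
For small $\delta$ of the appropriate sign, $M_\delta|_U$ thus has a negative determinant, and hence a negative eigenvalue. It is invertible and its range lies in $\spn\cH_\delta$, so $\spn\cH_\delta=U$. Finally, $\Sigma$ is injective on $U$ because the $\eta_j$ are orthonormal.
\end{proof}

\begin{lemma}\label{lem:rigid}
If $\Sigma$ has rank at least three and \eqref{eq:orth} holds, then the design is projectively Gaussian.
\end{lemma}

\begin{proof}
We begin with two-dimensional marginals. Fix a frame $\eta$ and a smooth even function $\varphi$ on the unit circle, and let $F(x)=|x|^2\varphi(x/|x|)$ on $\bR^2$. Then $F$ is $C^1$, and both partial derivatives are admissible functions $b$ in \eqref{eq:orth}. For $O\in SO(3)$, the vector $O\eta$ is again a frame. Put
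$$\Theta(O)=\bE\,F\big((O\eta)_1,(O\eta)_2\big).$$
Let $\rho_t$ be the rotation by the angle $t$ in the coordinate plane $(j,3)$, where $j\in\{1,2\}$. With $\eta'=\rho_tO\eta$,
$$\frac{d}{dt}\Theta(\rho_tO)=\pm\,\bE[\partial_jF(\eta_1',\eta_2')\,\eta_3']=0.$$
These two families of rotations generate $SO(3)$, so $\Theta$ is constant. Averaging over the rotations of the plane $(1,2)$ gives
$$\bE F(\eta_1,\eta_2)=\bar\varphi\,\bE[\eta_1^2+\eta_2^2]=2\bar\varphi,$$
where $\bar\varphi$ is the mean of $\varphi$. A standard Gaussian pair gives the same value. This is an equality between two finite measures on the projective line, so it extends to all bounded Borel even $\varphi$.

Now let $v,v'\in\bH$. By Gram--Schmidt for the form $\ip{\Sigma\,\cdot}{\cdot}$ and the rank condition, $(\ip\Phi v,\ip\Phi{v'})$ is a linear image of the first two entries of some frame. The same linear relation holds with $G$ in place of $\Phi$. Consequently,
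$$\bE\left[\ip\Phi v^2\exp\left(\mathrm{i}\,\frac{\ip\Phi{v'}}{\ip\Phi v}\right)\right]=\bE\left[\ip Gv^2\exp\left(\mathrm{i}\,\frac{\ip G{v'}}{\ip Gv}\right)\right],$$
where the integrands are zero when the denominators vanish. As a function of $v'$, the left side is the characteristic functional of $\nu_v$, the image of the finite measure $\ip\Phi v^2d\bP$ under $\Phi/\ip\Phi v$. Thus $\Phi$ and $G$ define the same measures $\nu_v$.

Let $(e_j)$ be an orthonormal basis of $\bH$ and let $F$ be a test function. Since $F(u)/\|u\|^2$ is bounded and invariant under scaling,
$$\bE F(\Phi)=\sum_j\bE\left[\ip\Phi{e_j}^2\,\frac{F(\Phi)}{\|\Phi\|^2}\right]=\sum_j\int\frac{F(u)}{\|u\|^2}\,d\nu_{e_j}(u)=\bE F(G).\qedhere$$
\end{proof}

\subsection{Main Results}

\begin{theorem}[Characterization]\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item Suppose the design is projectively Gaussian. Use a constant step size $\alpha=\alpha(n)\leq1/(2R^2\sqrt n)$ with $n\alpha\to\infty$. Then, for every base learner and every $f^\circ$ in the closed span of its dictionary,
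$$\bE[\cE(\hat f_n)]\longrightarrow0.$$
\item Suppose the design is not projectively Gaussian and $\Sigma$ has rank at least three. Then there are a least-squares base learner, a parameter $f^\circ$ in the span of its dictionary and $\mu>0$ such that, for all $n$ and all step sizes,
$$\bE[\cE(\hat f_n)]\geq\cE(0)\left(\frac1n\sum_{i=1}^n\prod_{l=1}^i(1+\mu\alpha_l)\right)^{2}\geq\cE(0)>0.$$
\end{enumerate}
\end{theorem}

For instance, in FLR with Brownian covariates, ML-SGD with trees of any fixed size $k\geq2$ is consistent for every $f^\circ\in L^2([0,1])$. In the second case the algorithm never improves on its initial guess in expectation. With steps proportional to $i^{-1/2}$, its risk grows at least like $e^{c\sqrt n}$.

To state a rate, define
$$\|f\|_P^2=\sup_{\lambda>0}\,\ip{\Sh f}{(T+\lambda)^{-1}\Sh f}\in[0,\infty].$$
For SGD-SIP we have $T=\Sigma$, so $\|f\|_P\leq\|f\|$. In general, $\|f\|_P^2\leq\bE[c^2]$ whenever $f=\bE[c\,h(G)]$ is a mixture of the selected dictionary elements with a random weight $c$. Indeed, Lemma \ref{lem:T} gives $\ip{\Sh f}{\theta}^2\leq\bE[c^2]\ip\theta{T\theta}$, and one takes $\theta=(T+\lambda)^{-1}\Sh f$.

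\begin{theorem}[Finite sample bound]\label{thm:upper}
Let Assumption \ref{ass} hold with a projectively Gaussian design. Use a constant step size $0<\alpha\leq1/(2R^2\sqrt n)$, and put $\lambda=1/(n\alpha)$ and $\theta^\circ=\Sh f^\circ$. For every base learner,
\begin{equation}\label{eq:upper}
\bE[\cE(\hat f_n)]\leq2\lambda\ip{\theta^\circ}{(T+\lambda)^{-1}\theta^\circ}+2\sigma^2\alpha\,\cN(\lambda).
\end{equation}
In particular, for $\alpha=n^{-3/5}/(2R^2)$,
$$\bE[\cE(\hat f_n)]\leq\big(4R^2\|f^\circ\|_P^2+3\sigma^2\big)\,n^{-2/5}.$$
\end{theorem}

\begin{theorem}[The exponent is optimal]\label{thm:lower}
There is $c>0$ with the following property. For every sufficiently large $n$, there are a centered Gaussian design with $\tr\Sigma=2$, a least-squares base learner and a parameter with $\|f^\circ\|_P\leq1$ and $\|f^\circ\|\leq1$ such that, with independent $N(0,1)$ noise and for all step sizes $\alpha_1,\dots,\alpha_n$,
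$$\bE[\cE(\hat f_n)]\geq c\,n^{-2/5}(\log n)^{-12/5}.$$
\end{theorem}

The three theorems are proved in Appendices \ref{app:upper} and \ref{app:lower}. For SGD-SIP we have $\cN(\lambda)\leq\tr\Sigma$, so \eqref{eq:upper} gives the rate $n^{-1/2}$ on the instances of Theorem \ref{thm:lower}. The loss in the exponent is therefore caused by the fit.

\begin{remark}
Suppose that $\bfX$ takes values in a compact subset of $\bR^d$, that $\bfx\mapsto\Phi(\bfx)$ is H\"older continuous, and that $\Sigma$ has infinite rank. The cone $\mathcal C=\{c\,\Phi(\bfx)\}$ is $\sigma$-compact and has finite Hausdorff dimension. Projecting onto sufficiently many eigenvectors of $\Sigma$ shows that $\bP(G\in\mathcal C)=0$. The test function $\|u\|^21_{\mathcal C}(u)$ then separates $\Phi$ from $G$. Hence all such integral equations belong to the second case of Theorem \ref{thm:main}.
\end{remark}

\begin{remark}
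The squared loss matters. In a well-specified logistic model with link $s(t)=1/(1+e^{-t})$, the mean fitted gradient at $g$ is $\bE[(s(\ip\Phi g)-s(\ip\Phi{f^\circ}))P(\Phi)]$. Its derivative at $f^\circ$ is the operator $M$ of the design $s'(\ip\Phi{f^\circ})^{1/2}\Phi$. Take $\Phi=\xi\sim N(0,I_3)$ and $f^\circ=(1,0,0)$. If the weighted design were projectively Gaussian, the test functions $|u_1|^p|u_2|^{2-p}$ would give $\bE[s'(\xi_1)|\xi_1|^p]=c_0\,\bE|c_1\xi_1|^p$ for $0<p<2$ and some constants $c_0,c_1$. By uniqueness of the Mellin transform, $\log s'$ would be quadratic, which is false. By Lemmas \ref{lem:bent} and \ref{lem:rigid}, some base learner makes $f^\circ$ a linearly unstable equilibrium of the mean dynamics.
\end{remark}

\section{Regression Trees: two case studies}\label{sec:trees}

We now work on the circle $\bT=\bR/\mathbb Z$, with $\bH=L^2(\bT)$. The base learner is the least-squares fit by step functions with at most $k$ arcs, where $k\geq2$. The fit to a nonconstant function is nonconstant, because the mean of the function over some arc differs from its overall mean. Proofs are in Appendix \ref{app:trees}.

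\subsection{Functional Linear Regression}

A tree with two leaves captures very little of a rapidly oscillating function. Its split points, however, respond to perturbations of every frequency. As a result, the preconditioner induced by the tree is bounded below. We write $\mathrm{TV}$ for total variation.

\begin{theorem}\label{thm:flr}
Let $\Phi=\bfX$ be a centered stationary Gaussian process on $\bT$ whose paths are almost surely $C^1$ and nonconstant. Set
$$\beta=\bE\big[\mathrm{TV}(P(\bfX))/\|\bfX'\|_\infty\big]>0.$$
Then $T\succeq\beta\Sigma$. For every $f^\circ\in L^2(\bT)$ and every constant step size $0<\alpha\leq1/(2R^2\sqrt n)$,
$$\bE[\cE(\hat f_n)]\leq\frac2\beta\left(\frac{\|f^\circ\|^2}{n\alpha}+\sigma^2R^2\alpha\right).$$
If moreover $A$ is injective, $n\alpha\to\infty$ and $n\alpha^2\to0$, then $\bE\|\hat f_n-f^\circ\|^2\to0$.
\end{theorem}

Up to the factor $1/\beta$, this has the form of the guarantee given in \cite{FS} for unbiased gradients. It yields the rate $n^{-1/2}$ with a single small tree per observation.

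\subsection{Deconvolution}

Let $X$ be uniform on $\bT$ and $\Phi(x)=\kappa(x-\cdot)$. We denote Fourier coefficients by $\kappa_j$, $f_j$, and so on, and assume that $\kappa\in L^2(\bT)$ has $\kappa_j>0$ for all $j$. Periodized Gaussian and Laplace kernels are examples. We break ties in the same way for every $x$, so that $P(\Phi(x))=z(x-\cdot)$, where $z$ is a best fit to $\kappa$.

\begin{theorem}\label{thm:deconv}
For every $k\geq2$ there is an infinite set $J\subset\mathbb Z$ with the following property. If $f^\circ_j\neq0$ for some $j\in J$, then there are $c,\gamma>0$ such that, for all $n$ and all step sizes,
$$\bE[\cE(\hat g_n)]\geq c\prod_{i=1}^n(1+\gamma\alpha_i)^2.$$
For a constant step size $\alpha>0$, the averaged estimator satisfies
$$\bE[\cE(\hat f_n)]\geq c\left(\frac{(1+\gamma\alpha)^n-1}{n\gamma\alpha}\right)^2\geq c,$$
and its risk tends to infinity if $n\to\infty$ and $n\alpha\to\infty$.
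\end{theorem}

Every stochastic gradient is fitted with the same relative error $\|\kappa-z\|/\|\kappa\|$, which tends to zero as $k$ grows. So no positive bound on the relative error of the individual fits can guarantee consistency. This contrasts with the situation for full gradients \cite{Csillag}. The deconvolution experiment of \cite{FS} uses splines and a different kernel, and is not covered by this theorem.

\section{Conclusion}

For the squared loss and in rank at least three, fitting an arbitrary base learner to the stochastic gradients of a linear SIP is valid exactly for projectively Gaussian designs. The worst-case exponent is then $2/5$, and trees reach $1/2$ in smooth stationary FLR. For other designs, stability must be checked for the learner at hand, and the deconvolution example shows that accuracy of the fit does not ensure it. Our positive results concern exact fits and one observation per step. Greedy approximate fits, mini-batches and the logarithmic gap between Theorems \ref{thm:upper} and \ref{thm:lower} are left open.

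\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\theta_i=\Sh\Delta_i$ and $a_i=\bE\|\theta_i\|^2$. By Lemmas \ref{lem:rec} and \ref{lem:T}, for any step sizes,
\begin{equation}\label{eq:theta}
\theta_i=(I-\alpha_iT)\theta_{i-1}+\alpha_i\Sh d_i,\qquad\theta_0=-\theta^\circ.
\end{equation}
Put $\Lambda=I-\alpha T$. Since $0\preceq T\preceq R^2I$, we have $0\preceq\Lambda\preceq I$. We unroll \eqref{eq:theta}, use the orthogonality of martingale differences, and apply \eqref{eq:noise} with $L=\Lambda^j\Sh$. For $0\leq i\leq n$ this gives
\begin{equation}\label{eq:ai}
a_i\leq\|\Lambda^i\theta^\circ\|^2+\alpha^2\sigma^2\sum_{j=0}^{n-1}\tr(S\Lambda^{2j})+\alpha^2R^4\sum_{l=0}^{n-1}a_l.
\end{equation}

For $y\in[0,1]$ we have $\frac1n\sum_{j=0}^{n-1}(1-y)^{2j}\leq\min(1,\frac1{ny})\leq\frac{2}{1+ny}$. By the spectral theorem,
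\begin{equation}\label{eq:filter}
\frac1n\sum_{j=1}^{n}\Lambda^{2j}\preceq\frac1n\sum_{j=0}^{n-1}\Lambda^{2j}\preceq2\lambda(T+\lambda)^{-1}.
\end{equation}
Let $B$ be the right side of \eqref{eq:upper}, and let $\bar a=\frac1n\sum_{i=0}^{n-1}a_i$. Average \eqref{eq:ai} over $0\leq i<n$ and use \eqref{eq:filter} together with $n\alpha^2R^4\leq\frac14$. We obtain $\bar a\leq B+\bar a/4$, so $\bar a\leq4B/3$. Averaging over $1\leq i\leq n$ instead, and using convexity,
$$\bE[\cE(\hat f_n)]\leq\frac1{2n}\sum_{i=1}^na_i\leq\frac12\left(B+\frac{\bar a}4\right)\leq B.$$
This proves \eqref{eq:upper}. By Lemma \ref{lem:N},
$$B\leq\frac{2\|f^\circ\|_P^2}{n\alpha}+8\sigma^2R^3\alpha^{3/2}n^{1/2}.$$
Substituting $\alpha=n^{-3/5}/(2R^2)$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the first part, property 3 of Lemma \ref{lem:T} gives $\theta^\circ\perp\ker T$. Since $\lambda\to0$, the first term of \eqref{eq:upper} tends to zero by the spectral theorem and dominated convergence. The second term is at most $8\sigma^2R^3\alpha^{3/2}n^{1/2}=O(n^{-1/4})$.

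For the second part, Lemma \ref{lem:rigid} shows that \eqref{eq:orth} fails. Take the learner of Lemma \ref{lem:bent}, and let $f^\circ$ be the eigenvector found there. Then $\cE(0)>0$, and Lemma \ref{lem:rec} gives
$$\bE[\Delta_i]=-\prod_{l=1}^i(1+\mu\alpha_l)\,f^\circ.$$
Average over $i$ and apply Jensen's inequality, $\bE[\cE(\hat f_n)]\geq\cE(\bE\hat f_n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
We build a dictionary whose element is selected mainly by one block of the design, but which injects noise into a second, much larger block. Throughout, $c$, $C$ and $C'$ are positive absolute constants.

\emph{Construction.} Let $m\geq6$ and $K=2^{m-1}$. Index an orthonormal basis $(b_s)$ of $\bR^K$ by the $s\in\{\pm1\}^m$ with $s_1=1$, and put $b_{-s}=-b_s$. In $\bH=\bR^m\oplus\bR^K$ define the unit vectors
$$h_s=\frac1{\sqrt2}\left(\frac s{\sqrt m},\,b_s\right),\qquad\cD=\{h_s:s\in\{\pm1\}^m\}.$$
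The design is $G=G_1+G_2$, where $G_1=(\xi/\sqrt m,0)$, $G_2=(0,\xi'/\sqrt K)$, and $\xi,\xi'$ are independent standard Gaussian vectors. Thus $\tr\Sigma=2$ and $\Sigma\succeq I/K$. Ties in the selection have probability zero. Note that
$$\|G_1\|_\cD=\frac{1}{\sqrt2\,m}\sum_{j=1}^m|\xi_j|,\qquad\bE\|G_1\|_\cD=\pi^{-1/2}.$$

\emph{Lower bounds on $T$ and $S$.} A sign vector $\varepsilon\in\{\pm1\}^m$ acts orthogonally on $\bH$, by coordinatewise multiplication on $\bR^m$ and by $b_s\mapsto b_{\varepsilon s}$. This action preserves the law of $G$ and is transitive on $\cD$. Hence, with $q_s=\Sh h_s$,
$$Q=\frac1K\sum_{s:\,s_1=1}q_s\otimes q_s,\qquad S=\bE[\|G\|_\cD^2]\,Q\succeq\frac Q\pi,$$
where the last step is Jensen's inequality. The Gram matrix of these $K$ vectors dominates $I/(2K)$, as one sees from the second block. So $Q\succeq I/(2K^2)$ on their span, which is the range of $T$ by Lemma \ref{lem:T}. Consequently $T$ has exactly $K$ nonzero eigenvalues $\mu_j$, and their orthonormal eigenvectors $\phi_j$ satisfy
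\begin{equation}\label{eq:eiglow}
\mu_j\geq\frac1{2K^2},\qquad\ip{\phi_j}{S\phi_j}\geq\frac1{2\pi K^2}.
\end{equation}

\emph{An upper bound on half of the eigenvalues.} The compression of $T$ to the second block has trace
$$\tau=\bE\ip{P(G)}{G_2}=\bE\big[\|G\|_\cD\,\ip{h(G)}{G_2}\big].$$
Let $W=\|G_2\|_\cD=\max_s|\xi'_s|/\sqrt{2K}$, so that $\bE W^2\leq Cm/K$. We have $|\|G\|_\cD-\|G_1\|_\cD|\leq W$. Also, $\bE[\|G_1\|_\cD\ip{h(G_1)}{G_2}]=0$ by independence. Therefore
$$\tau\leq\bE W^2+2\,\bE\big[W\,\|G_1\|_\cD\,1_{\{h(G)\neq h(G_1)\}}\big].$$
The gap between the two largest values of $\ip{G_1}{h_s}$ is $\sqrt2\min_j|\xi_j|/m$. If $h(G)\neq h(G_1)$, this gap is at most $2W$, so $|\xi_j|\leq\sqrt2\,mW$ for some $j$. Conditioning on $|\xi_j|\leq t$ can only decrease the mean of $\|G_1\|_\cD$, and thus $\bE[\|G_1\|_\cD1_{\{|\xi_j|\leq t\}}]\leq t$. Conditioning on $W$ and summing over $j$, we obtain
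$$\tau\leq(1+2\sqrt2\,m^2)\,\bE W^2\leq C'm^3/K.$$

The compression thus has at most $K/4$ eigenvalues above $4C'm^3/K^2$. By Cauchy interlacing, $T$ has at most $K/4+m\leq K/2$ such eigenvalues. We can therefore choose a set $J$ of $K/2$ indices satisfying \eqref{eq:eiglow} and
\begin{equation}\label{eq:eigup}
\mu_j\leq4C'm^3/K^2.
\end{equation}
Define $f^\circ$ by $\Sh f^\circ=\sum_{j\in J}(\mu_j/K)^{1/2}\phi_j$. Then $\|f^\circ\|_P^2=1/2$. Moreover, $\|f^\circ\|^2\leq\sum_{j\in J}\mu_j\leq1$ when $m$ is large.

\emph{Bias and variance.} Fix $j\in J$ and arbitrary step sizes. Unrolling \eqref{eq:theta} gives
$$\ip{\Sh(\hat f_n-f^\circ)}{\phi_j}=-p\sqrt{\mu_j/K}+\sum_{l=1}^nc_l\ip{\Sh d_l}{\phi_j},$$
where
$$p=\frac1n\sum_{i=1}^n\prod_{r=1}^i(1-\alpha_r\mu_j),\qquad c_l=\frac{\alpha_l}n\sum_{i=l}^n\prod_{r=l+1}^i(1-\alpha_r\mu_j).$$
By telescoping, $\mu_j\sum_lc_l=1-p$. Hence $\sum_lc_l^2\geq(1-p)^2/(n\mu_j^2)$.

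The term $\epsilon_lP(\Phi_l)$ of $d_l$ is uncorrelated with the rest of $d_l$, so $\bE\ip{\Sh d_l}{\phi_j}^2\geq\ip{\phi_j}{S\phi_j}$. By \eqref{eq:eiglow}, \eqref{eq:eigup} and $p^2+(1-p)^2\geq\frac12$,
$$\bE\ip{\Sh(\hat f_n-f^\circ)}{\phi_j}^2\geq\frac{p^2\mu_j}K+\frac{(1-p)^2}{2\pi nK^2\mu_j^2}\geq c\min\left(\frac1{K^3},\frac{K^2}{m^6n}\right).$$
Summing over $j\in J$ gives $\bE[\cE(\hat f_n)]\geq\frac c4\min(K^{-2},K^3m^{-6}n^{-1})$.

Finally, take the smallest $m\geq6$ with $K^5\geq m^6n$. Then the minimum equals $K^{-2}$. As $n\to\infty$ we have $m\to\infty$, and minimality gives $K^5\leq32m^6n$ and $m=O(\log n)$. The claim follows.
\end{proof}

\section{Proofs of Theorems \ref{thm:flr} and \ref{thm:deconv}}\label{app:trees}

\begin{proof}[Proof of Theorem \ref{thm:flr}]
For a least-squares learner,
$$\psi(u)=\max_{g\in\cH_k}\big\{\ip ug-\tfrac12\|g\|^2\big\},$$
and the maximum is attained at $P(u)$. Fix a nonconstant $C^1$ path $x$, and let $L=\|x'\|_\infty$. Suppose that $P(x)$ jumps at $s$ from $a$ to $b$, and write $\delta_s=a-b$. Moving this jump to a nearby point $s+r$ changes the objective at $u=x$ by
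$$\delta_s\int_s^{s+r}\Big(x(w)-\frac{a+b}2\Big)dw.$$
Optimality forces $x(s)=(a+b)/2$, so the change is at least $-|\delta_s|Lr^2/2$.

Let $\theta$ be a trigonometric polynomial. By stationarity $\Sigma$ is a Fourier multiplier, so $v=\Sh\theta$ is also a trigonometric polynomial. To bound $\psi(x+tv)$ from below for small $t$, move each jump of $P(x)$ by $r_s=\sign(\delta_s)\,t\,v(s)/L$. This gives
\begin{align*}
\psi(x+tv)-\psi(x)-t\ip{P(x)}{v}&\geq\sum_s\left(t\,\delta_s\int_s^{s+r_s}v-\frac{|\delta_s|Lr_s^2}2\right)\\
&=\frac{t^2}{2L}\sum_s|\delta_s|\,v(s)^2+o(t^2).
\end{align*}
The left side is nonnegative by \eqref{eq:subgrad}. Fatou's lemma and property 1 of Lemma \ref{lem:T} therefore yield
$$\ip\theta{T\theta}\geq\bE\left[\frac1{\|\bfX'\|_\infty}\sum_s|\delta_s|\,v(s)^2\right].$$

The function $\Gamma$ in the proof of Lemma \ref{lem:T} is invariant under translations of $\bT$, so its Hessian $T$ commutes with them. Apply the last inequality to all translates of $\theta$ and average. We get $\ip\theta{T\theta}\geq\beta\|v\|^2=\beta\ip\theta{\Sigma\theta}$, and $T\succeq\beta\Sigma$ follows by density. The constant $\beta$ is positive because $P(\bfX)$ is nonconstant.

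It follows that $\Sh(T+\lambda)^{-1}\Sh\preceq I/\beta$. Hence $\|f^\circ\|_P^2\leq\|f^\circ\|^2/\beta$ and $\cN(\lambda)\leq\bE\|Z\|^2/\beta\leq R^2/\beta$. The risk bound now follows from \eqref{eq:upper}.

Suppose finally that $A$ is injective, so that $\Sigma$ and $T$ are injective. Both are Fourier multipliers, so they commute, and $\Sh M=T\Sh$ gives $M=T$. Unroll the recursion for $\Delta_i$ and apply \eqref{eq:noise} with $L=\Lambda^j$. Together with \eqref{eq:filter} and convexity, this gives
$$\bE\|\hat f_n-f^\circ\|^2\leq2\lambda\ip{f^\circ}{(T+\lambda)^{-1}f^\circ}+n\alpha^2R^2(\bar a+\sigma^2),$$
with $\bar a$ as in Appendix \ref{app:upper}. Since $\bar a\leq4B/3$ is bounded, $\lambda\to0$ and $n\alpha^2\to0$, both terms tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deconv}]
We have $Mf(w)=\int_\bT z(x-w)A[f](x)dx$. Thus $M$ is the Fourier multiplier with symbol $\mu_j=\kappa_j\overline{z_j}$. Let $J=\{j:\operatorname{Re}z_j<0\}$. We first show that $J$ is infinite.

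The even part $z^e(w)=(z(w)+z(-w))/2$ is a step function with Fourier coefficients $\operatorname{Re}z_j$. The kernel $\kappa$ is even, and $z$ is its orthogonal projection onto the step functions of a partition. Hence, with $z_0$ the mean of $z$,
$$\ip{z^e-z_0}{\kappa}=\ip{z-z_0}{\kappa}=\|z-z_0\|^2>0,$$
so $z^e$ is not almost everywhere constant. Its Fej\'er means at the origin satisfy
$$\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\operatorname{Re}z_j\leq\|z\|_\infty\qquad\mbox{for all }N.$$
If $J$ were finite, monotone convergence would give $\sum_j|\operatorname{Re}z_j|<\infty$. Then $z^e$ would agree almost everywhere with a continuous function, which is impossible for a nonconstant step function.

Now fix $j\in J$ with $f_j^\circ\neq0$, and set $\gamma=-\operatorname{Re}\mu_j>0$. By Lemma \ref{lem:rec}, the $j$th Fourier coefficient of $\bE[\Delta_n]$ is $-f_j^\circ\prod_{i\leq n}(1-\alpha_i\mu_j)$. Moreover, $|1-\alpha_i\mu_j|\geq1+\gamma\alpha_i$. By Jensen's inequality and Parseval's identity,
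$$\bE[\cE(\hat g_n)]\geq\tfrac12\kappa_j^2|f_j^\circ|^2\prod_{i=1}^n(1+\gamma\alpha_i)^2.$$
For a constant step size, let $\rho=1-\alpha\mu_j$. Then
$$\left|\frac1n\sum_{i=1}^n\rho^i\right|=\frac{|\rho|\,|\rho^n-1|}{n\alpha|\mu_j|}\geq\frac\gamma{|\mu_j|}\cdot\frac{(1+\gamma\alpha)^n-1}{n\gamma\alpha}.$$
Both bounds of the theorem therefore hold with $c=\kappa_j^2|f_j^\circ|^2\gamma^2/(2|\mu_j|^2)$. By the binomial theorem, the last fraction is at least $1+(n-1)\gamma\alpha/2$, which proves the final assertion.
\end{proof}

\end{document}
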